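# A short proof of convergence for the stochastic mesh method

Claude

*Autonomous unpublished manuscript*

The stochastic mesh method estimates the value of an American option with finitely many exercise dates from $b$ sampled states per date. Broadie and Glasserman proved that, when the states are drawn independently from fixed densities and three moment assumptions hold, the estimate converges in $p$-norm as $b\to\infty$. We give a short, self-contained proof of their theorem. Moving the likelihood ratio weights into the payoff turns each step of the mesh recursion into a contraction, and convergence then follows from one backward inequality. For this mesh and any $1\le p<\infty$, the argument also identifies the exact condition for convergence: the weighted payoffs along a single path must have finite $p$th moments.

## 1 Introduction

Pricing an American option requires a conditional expectation at every exercise date and in every state. The stochastic mesh method of Broadie and Glasserman (2004) replaces these expectations with weighted averages over one set of sampled states per date. Reusing the states keeps the work linear in the number of dates, but it makes the terms in each average dependent. The main theoretical result of that paper, its Theorem 2, is that the resulting estimator nevertheless converges in $p$-norm, for a mesh sampled independently from fixed densities and under moment assumptions recalled below.

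The original proof controls the error at a fixed state. The recursion, however, evaluates that error at a random state and multiplies it by a weight. The weight is removed by Hölder's inequality, which lowers the exponent at every date. The passage to a random state is made by uniform integrability. This in turn needs a two-part lemma bounding moments of the true value and, through an expansion over all paths in the mesh, moments of the estimator uniformly in $b$.

Later work has concentrated on rates. Avramidis and Matzinger (2004) bound the probability of error, Agarwal and Juneja (2013) study mean square error, and Belomestny, Kaledin, and Schoenmakers (2019) analyze a truncated mesh. Closest to our argument is the perturbation bound for Snell envelopes of Del Moral, Hu, Oudjane, and Rémillard (2011), which they combine with Khintchine-type inequalities; see also Del Moral, Hu, and Oudjane (2010). Such estimates call for second or higher moments, whereas the Broadie–Glasserman theorem allows infinite variance. We know of no other proof of that theorem in its full range.

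In this paper we keep the weights instead of removing them. We follow one path through the mesh and multiply both the true and the estimated value by the likelihood ratio accumulated along it. The two products satisfy the same recursion, except that one uses a conditional expectation where the other uses an average over relabelings of the mesh points. Both operations are contractions in $p$-norm. The proof therefore works at a single exponent and needs neither uniform integrability nor a prior bound on the estimator. Its only limiting ingredients are the variance of a sample mean and dominated convergence. It also dispenses with the first of the three original assumptions and replaces the other two by a necessary and sufficient condition.

Several ingredients are borrowed. The splitting of the error into an inherited part and a one-step sampling part is that of Broadie and Glasserman (2004), and Del Moral *et al* (2011) sum it over dates. The fact that a product of weights can be moved in and out of a Snell envelope is used by Del Moral, Hu, and Oudjane (2010, Section 2) for path-dependent payoffs. Once the weights are moved, the mesh is a sampled multistage problem of the general kind studied by Shapiro (2003). For random trees, convergence under first moments was presented by Reesor, Whitehead, and Davison (2010). Our contribution is to apply the product identity to the likelihood ratios themselves and to pair it with the relabeling symmetry.

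The next section describes the method and states the results. Section 3 concludes, and all proofs are collected in the Appendix.

## 2 The stochastic mesh method

Let $S_0,\ldots,S_T$ be a Markov process on $R^n$ with $S_0$ fixed, and let $f(t,x,\cdot)$ be the density of $S_{t+1}$ given $S_t=x$. Exercise at time $t$ in state $x$ pays $h(t,x)\in[0,\infty)$. All functions are measurable, and $0\cdot\infty=0$. The option value is given by $Q(T,x)=h(T,x)$ and

$$Q(t,x)=\max\left(h(t,x),\ \int f(t,x,y)\,Q(t+1,y)\,\mathrm dy\right) \tag{1}$$

The mesh consists of independent random vectors $X_t(j)$, $t=1,\ldots,T$, $j=1,\ldots,b$, where $X_t(j)$ has a fixed density $g(t,\cdot)$.[1] We assume that $g(t+1,y)>0$ whenever $f(t,x,y)>0$ for some $x$, and define the weights

$$w(t,x,y)=\frac{f(t,x,y)}{g(t+1,y)}$$

with $0/0=0$. The *mesh estimator* is given by $\hat Q_b(T,x)=h(T,x)$ and

$$\hat Q_b(t,x)=\max\left(h(t,x),\ \frac1b\sum_{j=1}^b w\big(t,x,X_{t+1}(j)\big)\,\hat Q_b\big(t+1,X_{t+1}(j)\big)\right) \tag{2}$$

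Notice that the function $\hat Q_b(t,\cdot)$ depends only on mesh points at dates later than $t$.

[1] Independence across dates is implicit in Broadie and Glasserman (2004). Their proof uses it in Lemma 1(ii), where all paths through the mesh are taken to have the same distribution, and again in equation (33).

To state our condition, fix a starting point $(t,x)$ and follow the first mesh point at each later date: set $Y_t=x$ and $Y_s=X_s(1)$ for $s>t$. The likelihood ratio and the *weighted payoff* along this path are

$$L_s=\prod_{u=t}^{s-1}w(u,Y_u,Y_{u+1}),\qquad H_s=L_s\,h(s,Y_s),\qquad s=t,\ldots,T \tag{3}$$

with $L_t=1$. We write $\|Z\|_p=E[|Z|^p]^{1/p}$.

**THEOREM 1 (Mesh estimator convergence)** *Let $1\le p<\infty$ and fix $(t,x)$. If*

$$\|H_s\|_p<\infty\quad\text{for } s=t,\ldots,T \tag{4}$$

*then $Q(t,x)<\infty$ and*

$$\big\|\hat Q_b(t,x)-Q(t,x)\big\|_p\to0$$

*as $b\to\infty$. If (4) fails, then $\|\hat Q_b(t,x)\|_p=\infty$ for every $b$.*

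Since $\hat Q_1(t,x)=\max_s H_s$, condition (4) says that the estimator with one point per date has a finite $p$th moment. For $p=1$ we have $E[H_s]=E[h(s,S_s)\mid S_t=x]\le Q(t,x)$, so (4) holds whenever the option value is finite, whatever the mesh densities.

We now recall the hypotheses of Broadie and Glasserman (2004), with their numbering. Let $r>p>1$, let $f(t,\cdot)$ be the marginal density of $S_t$, and for $1\le t_1\le t_2\le T$ set

$$R(t_1,t_2)=\left(\prod_{u=t_1}^{t_2-1}w\big(u,X_u(1),X_{u+1}(1)\big)\right)h\big(t_2,X_{t_2}(1)\big)$$

**ASSUMPTION 1** $\ E\big[h(t_2,S_{t_2})^r\,g(t_1,S_{t_1})/f(t_1,S_{t_1})\big]<\infty$ for all $t_1\le t_2$.

**ASSUMPTION 2** $\ E\big[R(t_1,t_2)^r\big]<\infty$ for all $t_1\le t_2$.

**ASSUMPTION 3** $\ E\big[w(t,x,X_{t+1}(1))^q\big]<\infty$ for all $x$, all $t<T$ and all $q\ge1$.

Their Theorem 2 assumes all three. The last two suffice:

**COROLLARY 1 (Broadie–Glasserman theorem)** *Let $r>p>1$. If Assumptions 2 and 3 hold, then $\|\hat Q_b(t,x)-Q(t,x)\|_p\to0$ as $b\to\infty$, for every $t$ and every $x$.*

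### 2.1 Path estimator

The mesh also defines an exercise policy. Take a path $S$ independent of the mesh, and set

$$\hat\tau=\min\{s: h(s,S_s)\ge\hat Q_b(s,S_s)\},\qquad \hat q_b=h(\hat\tau,S_{\hat\tau})$$

Theorem 4 of Broadie and Glasserman (2004) shows that this *path estimator* is asymptotically unbiased. It requires Assumptions 1–3, a payoff moment of order greater than one, and a condition excluding ties in the exercise decision. The proof of Theorem 1 with $p=1$ gives the same conclusion from finiteness of the price alone.

**THEOREM 2 (Path estimator convergence)** *If $Q(0,S_0)<\infty$, then $E[\hat q_b]\le Q(0,S_0)$ for every $b$, and $E[\hat q_b]\to Q(0,S_0)$ as $b\to\infty$.*

## 3 Conclusions

Measured along one weighted path, the errors of the stochastic mesh add from date to date without being amplified. This reduces the convergence theorem to a law of large numbers at each date. It also shows that the estimator converges in $p$-norm exactly when it has a finite $p$th moment.

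Like the original proof, ours concerns a mesh sampled independently from fixed densities. It does not treat the average density mesh of Broadie and Glasserman (2004, Section 3), in which the sampling density at each date depends on the points drawn at the preceding date.

## Appendix

**Proof of Theorem 1:** For $s=t,\ldots,T$, set

$$V_s=L_s\,Q(s,Y_s),\qquad \hat V_s=L_s\,\hat Q_b(s,Y_s)$$

Then $V_t=Q(t,x)$, $\hat V_t=\hat Q_b(t,x)$ and $V_T=\hat V_T=H_T$. Let $\mathcal F_s$ be generated by the mesh points at dates up to $s$.

Fix $s<T$. For any function $Z$ of the mesh, let $Z^{(j)}$ be its value after $X_{s+1}(1)$ and $X_{s+1}(j)$ are interchanged, and put

$$A_sZ=\frac1b\sum_{j=1}^bZ^{(j)}$$

Each $Z^{(j)}$ has the distribution of $Z$, so $\|A_sZ\|_p\le\|Z\|_p$. The interchange does not affect $L_s$, $Y_s$ or the function $\hat Q_b(s+1,\cdot)$. Hence

$$\hat V_{s+1}^{(j)}=L_s\,w\big(s,Y_s,X_{s+1}(j)\big)\,\hat Q_b\big(s+1,X_{s+1}(j)\big)$$

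and the same formula holds without the hats. In particular, given $\mathcal F_s$, the $V_{s+1}^{(j)}$ are independent and identically distributed, with mean $L_s\int f(s,Y_s,y)Q(s+1,y)\,\mathrm dy$ because $wg=f$. Multiplying (1) and (2) at the point $(s,Y_s)$ by $L_s\ge0$ therefore gives

$$V_s=\max\big(H_s,\ E[V_{s+1}\mid\mathcal F_s]\big),\qquad \hat V_s=\max\big(H_s,\ A_s\hat V_{s+1}\big) \tag{5}$$

Suppose (4) holds. The first recursion gives $\|V_s\|_p\le\|H_s\|_p+\|V_{s+1}\|_p$, so every $\|V_s\|_p$ is finite, and in particular $Q(t,x)<\infty$. Comparing the two recursions, and using $|\max(a,c)-\max(a,c')|\le|c-c'|$ and then the contraction property of $A_s$, we get

$$\|\hat V_s-V_s\|_p\ \le\ \big\|A_s\hat V_{s+1}-E[V_{s+1}\mid\mathcal F_s]\big\|_p\ \le\ \|\hat V_{s+1}-V_{s+1}\|_p+\varepsilon_s(b) \tag{6}$$

where

$$\varepsilon_s(b)=\big\|A_sV_{s+1}-E[V_{s+1}\mid\mathcal F_s]\big\|_p$$

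Summing over $s$ yields $\|\hat Q_b(t,x)-Q(t,x)\|_p\le\sum_{s=t}^{T-1}\varepsilon_s(b)$.

It remains to see that $\varepsilon_s(b)\to0$. This is the law of large numbers, for which we include the usual truncation argument. For $K>0$, write $V_{s+1}=B+(V_{s+1}-K)^+$ with $B=\min(V_{s+1},K)$. The difference $A_sB-E[B\mid\mathcal F_s]$ is bounded by $K$ and, by conditional independence, has second moment at most $K^2/b$. It therefore tends to zero in $p$-norm. Since $A_s$ and conditional expectation are contractions,

$$\limsup_{b\to\infty}\varepsilon_s(b)\le2\,\big\|(V_{s+1}-K)^+\big\|_p$$

The right side tends to zero as $K\to\infty$, by dominated convergence. This proves convergence.

For the converse, keeping only the term $j=1$ in (5) gives $\hat V_s\ge\hat V_{s+1}/b$. Also $\hat V_s\ge H_s$. Thus $\hat Q_b(t,x)\ge b^{-(s-t)}H_s$ for every $s$. □

**Proof of Corollary 1:** Fix $(t,x)$. The variable $H_t=h(t,x)$ is a finite constant. For $s>t$ we have $H_s=w(t,x,X_{t+1}(1))\,R(t+1,s)$, so Hölder's inequality with $1/q=1/p-1/r$ gives

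$$\|H_s\|_p\le\big\|w(t,x,X_{t+1}(1))\big\|_q\,\big\|R(t+1,s)\big\|_r<\infty$$

Thus (4) holds. □

**Proof of Theorem 2:** Take $(t,x)=(0,S_0)$ and $p=1$, so that (4) holds. Along the path $S$, write $h_s=h(s,S_s)$ and $Q_s=Q(s,S_s)$. For $s<T$, let $C_s$ and $\hat C_s$ be the integral in (1) and the average in (2), evaluated at $(s,S_s)$.

The variable $L_s$ is the likelihood ratio of $(S_1,\ldots,S_s)$ with respect to $(Y_1,\ldots,Y_s)$, and both vectors are independent of the mesh points at dates later than $s$. Hence $E|\hat C_s-C_s|$ equals the middle term of (6), which we have shown tends to zero. Likewise $E[Q_s]=E[V_s]<\infty$.

We finish with a standard bound on the loss from a suboptimal policy (see, eg, Belomestny, 2011, for bounds of this type). The event $\{\hat\tau>s\}$ is determined by the mesh and $S_0,\ldots,S_s$, so $E[Q_{s+1};\hat\tau>s]=E[C_s;\hat\tau>s]$. Summing the differences $E[Q_s;\hat\tau\ge s]-E[Q_{s+1};\hat\tau\ge s+1]$ then gives

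$$Q(0,S_0)-E[\hat q_b]=\sum_{s=0}^{T-1}\Big(E\big[(C_s-h_s)^+;\hat\tau=s\big]+E\big[(h_s-C_s)^+;\hat\tau>s\big]\Big)$$

For $s<T$, we have $h_s\ge\hat C_s$ on $\{\hat\tau=s\}$ and $h_s<\hat C_s$ on $\{\hat\tau>s\}$. Consequently,

$$0\le Q(0,S_0)-E[\hat q_b]\le\sum_{s=0}^{T-1}E|\hat C_s-C_s|\to0$$

□
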